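# A sharp bound on the number of perfect matchings in graphs with few independent cycles, with an application to conflict pair constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Matching problem; Conflict pairs; Alternating cycles; Growth rate

## Abstract

The minimum cost perfect matching problem with conflict pair constraints (MCPMPC) is NP-hard on disjoint unions of 4-cycles, where every cycle can be switched independently of the others. We ask how many perfect matchings a graph can have when it offers only a few such independent choices. For each fixed r, we show that a graph with m edges, bipartite or not, in which any two perfect matchings differ in at most r cycles has O(m^r) perfect matchings. The exponent is best possible. Hence the MCPMPC on these graphs is solvable in O(m^{r+3}) time for arbitrary conflicts. We also show that, in a class closed under matching minors, the largest number of perfect matchings grows either exponentially or as Θ(m^h) for an integer h. The constants come from Ramsey's theorem and are very large.

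## 1. Introduction

A perfect matching of an undirected graph G is a set of edges covering every node exactly once. Minimizing a linear cost over the perfect matchings is a classical polynomially solvable problem, whereas quadratic costs or side constraints usually make it NP-hard. For background we refer to the book by Lovász and Plummer [1].

In the *minimum cost perfect matching problem with conflict pair constraints (MCPMPC)*, certain pairs of edges may not be used together. Darmann et al. [2] proved it strongly NP-hard even when these pairs are disjoint. Öncan, Zhang and Punnen [3] restricted G instead. They proved NP-hardness on disjoint unions of 4-cycles, and went on to study graphs whose perfect matchings are assembled from those of given subgraphs.

Independent choices of this kind give a graph many perfect matchings. We ask about the converse: *how many perfect matchings can a graph have if it offers at most r independent choices?* We count these choices by the *resonance number* ρ(G), the largest number of cycles in the symmetric difference of two perfect matchings.

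For bipartite graphs a polynomial bound follows from the theorem of Reed et al. [4] on packing directed cycles. If ρ(G) ≤ r, each perfect matching is determined by f(r) of its edges, so there are O(m^{f(r)}) of them. The function f is now known to be polynomially bounded (see [5]), but it has order at least r log r [4]. Graphs with ρ(G) ≤ 1 are called *PM-compact*, and their structure has been studied in the bipartite and near-bipartite [6], Birkhoff–von Neumann [7] and planar [8] cases. We know of no published polynomial bound for general graphs, even for r = 1.

In this paper we show that the correct exponent is exactly r, for all graphs. In particular, PM-compact graphs have O(m) perfect matchings. More generally, for fixed h and K, a graph with more than C(h,K)m^h perfect matchings contains h+1 independent parts, each with at least K perfect matchings. The proof combines Edmonds' blossom search [9] with four known results stated below. Extracting homogeneous sequences by Ramsey's theorem, and bounding their alternation as in Lemma 9, are standard ideas in model theory [10].

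Section 2 gives notation and bounds how much three perfect matchings can differ. Section 3 develops a periodic structure that we call a ladder. The main theorem is proved in Section 4. Its consequences are given in Section 5, followed by concluding remarks in Section 6.

## 2. Notation and preliminary results

Let G = (V,E) be a graph with m edges that has a perfect matching, and let Φ(G) be its number of perfect matchings. Given costs c_e and a set P of conflict pairs, the MCPMPC asks for a perfect matching M of least cost that contains no pair of P. In its quadratic generalization (QMCPMP), the objective also includes a cost a_{ef} for each pair of edges of M.

A connected graph is *matching covered* if each edge lies in a perfect matching. A subgraph H is *conformal* if both H and G − V(H) have perfect matchings. We use the following results.

- **(R1)** [11] A bridgeless cubic multigraph on n nodes has at least 2^{n/3656} perfect matchings.
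- **(R2)** [12] If a digraph has at most n vertices and every directed cycle has at least g vertices, then O((n/g) log² n) vertices meet all directed cycles. This follows from Seymour's bound O(k log k log log k), as the fractional packing number k is at most n/g.
- **(R3)** (Kotzig and Lovász; see [1, Section 5.2]) In a matching covered graph H, write u ∼ v if u = v or H − u − v has no perfect matching. Then ∼ is an equivalence relation.
- **(R4)** [13] Let 𝓕 be a family of nonempty sets such that the Venn diagram of any q members has o(q³) nonempty regions, and let p ≥ 3. There is a constant T with the following property: if among any p members of a finite subfamily some three intersect, then T points meet all members of that subfamily.

**Lemma 1.** *Let δ > 0 and let n be sufficiently large. Let H be a multigraph with at most n nodes and maximum degree at most 3, and let M be a perfect matching of H. If every M-alternating cycle has more than δn nodes, then at most δn edges meet all such cycles.*

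**Proof.** Put η = δ³/8. We prove the following claim. If H has an alternating cycle, there are a set F of at most 2ηn edges and disjoint node sets, each of size at most |V(H)| − δn/4, such that every alternating cycle avoiding F lies within one of the sets.

The lemma follows by applying the claim recursively to the nodes matched within each set. There are at most 4/δ levels, and on each level at most 1/δ sets contain an alternating cycle.

Take an alternating cycle and an edge e = vv′ of M on it. Run Edmonds' search in H − e with the matching M − e and the roots v, v′. Start with two disjoint even subpaths of the cycle, one from each root, each having between δn/4 and δn/3 nodes. Let S be the current subgraph of forest and blossom edges. Blossoms are taken maximal, and single outer nodes count as blossoms.

Call an edge of H − e *active* if it joins an outer node to an unreached node or to a different blossom. A *round* processes the edges active at its start. It first shrinks along those joining two blossoms, and then grows along those that still have an unreached end.

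Suppose that at the start of a round each outer node x has an even alternating path P(x) in S from its root, with at most c edges outside the two initial paths. An active edge between the two trees would give an alternating cycle with at most 2δn/3 + 2c nodes. This is impossible for bounded c and large n.

If an inner node u becomes outer, it lies on the tree path between the ends of an active edge xy, say above y and not above x. Forest edges are bridges of S. Thus P(x), followed by xy and by P(y) traversed backwards to u, is an even alternating path. Growing adds two edges to a path. So after the round c may be replaced by 2c + 2.

Each edge is active at the start of at most two rounds. Hence one of the first ⌊3/η⌋ + 1 rounds starts with at most ηn active edges. Stop there, and put these edges and e into F.

All remaining edges leaving a blossom go to inner nodes, and there are as many inner nodes as non-root blossoms. So any matching of H − F that misses only v and v′ matches the inner nodes bijectively into these blossoms.

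Call a non-root blossom together with its parent inner node a *unit*. Draw an arc from one unit to another, possibly itself, when an edge outside M joins the blossom of the first to the inner node of the second. By the preceding paragraph, an alternating cycle that avoids F and contains an inner node follows a directed cycle of units. Conversely, each directed cycle yields an alternating cycle inside its units.

At most √n units have more than √n nodes, and directed cycles avoiding them have at least δ√n units. By (R2), o(n) units meet all directed cycles. Add to F the M-edge at the inner node of each of them.

An alternating cycle avoiding F now lies in one blossom or among the unreached nodes. Each of these sets misses one of the initial paths, which proves the claim. □

**Lemma 2.** *For every r there is a t ≥ 1 such that, if ρ(G) ≤ r, the union of any three perfect matchings of G has at most t nodes of degree 3.*

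**Proof.** Suppose there are n such nodes. Consider a path between two of them whose inner nodes have degree 2. Its edges belong alternately to one and to two of the matchings, and its end edges belong to one, so it has odd length. Replace each such path by an edge, and discard the components with no node of degree 3. The result is a 3-edge-colourable, hence bridgeless, cubic multigraph H on n nodes with ρ(H) ≤ r.

Let M be a perfect matching of H. Take a maximal family of disjoint M-alternating cycles with at most δn nodes each, and apply Lemma 1 to the rest of H. Together with the edges of the family, we get a set F of at most (r+1)δn edges meeting all M-alternating cycles. The pair (F, F ∩ M) determines M. Therefore

$$\Phi(H)\le \sum_{i\le (r+1)\delta n}\binom{3n/2}{i}2^i .$$

For small δ and large n this contradicts (R1). □

## 3. Ladders and schedules

Throughout this section and Lemmas 8–10, assume ρ(G) ≤ r, take t from Lemma 2, and fix a perfect matching N. *Alternating* means N-alternating. *Bounded* and *sufficiently long* refer to functions of r and of the other stated parameters, never of G.

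A *difference* is a subgraph M △ N, where M is a perfect matching. A *base* B is a union of differences. An *ear* of a difference D over B is a subpath of D, with at least one edge, whose ends lie in B and whose edges and inner nodes lie outside B. Put β(B) = |E(B)| − |V(B)|. The following properties hold.

- **(B1)** B has minimum degree at least 2 and contains the N-edge at each of its nodes. It has at most r components, each matching covered.
- **(B2)** The ears of D are node-disjoint, and their end edges are not in N. By Lemma 2, at most t of their ends lie on any one difference contained in B. Adding D to B increases β by the number of ears. So a union of g differences has β ≤ tg².
- **(B3)** The *pattern* of an edge on D₁, …, D_g is the binary word recording which D_i contain it. If B is their union, there are at most 3β(B) + r + 1 patterns. Indeed, two edges meeting at a node of degree 2 in B have the same pattern, and B consists of at most r cycles and at most 3β(B) paths whose inner nodes have degree 2.

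Consider a base B and a sequence of families of ears over B, each family taken from one difference. Assume that ears of different families share no edge and no inner node. The families form a *ladder* if the following hold.

- **(L1)** There are disjoint paths in B, called *lines*, whose nodes have degree 2 in B. There are also nodes off the lines, called *hubs*. Every ear end is a hub or lies on a line.
- **(L2)** Each line is directed from left to right and has distinguished edges, called *borders*, which cut out one segment for each family, in order. The ends of the a-th family on that line lie in its a-th segment.
- **(L3)** The families have the same shape. Their ears correspond so that corresponding ends are the same hub or lie on the same line. On each line they occur in the same order, and their N-edges point in the same directions.

**Lemma 3.** *Suppose that β(B), the number of ears per family, and the size of a set Z ⊆ V(B) are bounded. Then every sufficiently long sequence of families as above contains a ladder of any prescribed length whose lines avoid Z.*

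**Proof.** Add to Z the nodes of degree at least 3 and one node of each component. Then B − Z consists of boundedly many paths. Direct each of them.

Number the ends of family a as z₁(a), z₂(a), …, ear by ear. Colour each pair a < b by the following data for both families: the number of ends; the path or node of Z holding each end; the direction of each end's N-edge; and all order and equality relations between ends on a common path. By Ramsey's theorem we may assume that all pairs among the indices 1, …, q have the same colour.

Each coordinate z_i is now constant, in which case it is a hub, or moves strictly monotonically along one path. If z_i(a) = z_j(b) for some a ≠ b, homogeneity makes both coordinates constant. For a moving coordinate z_i and another coordinate z_j on the same path, there are two possibilities.

First, the order of z_i(a) and z_j(b) may be the same for a < b as for a > b. Then the intervals spanned by the two coordinates over 2 ≤ a ≤ q−1 are disjoint.

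Otherwise, in a suitable direction, z_i(a) precedes z_j(b) for a < b and follows it for a > b. Both coordinates then move in that direction. This second relation is transitive, as the chain z_i(a), z_j(a+1), z_k(a+2) shows.

Each class of this relation, taken over 2 ≤ a ≤ q−1, spans a line on which the ends are grouped by their index. Choose a border between each two consecutive groups, and keep the families 3, …, q−2. □

*Cell* a consists of the nodes of the a-th segments and the inner nodes of the ears of family a. Its edges are the edges of those ears and the line edges with an end in the cell.

A *passage* is an alternating path made of edges of a cell, with its inner nodes in the cell and both end nodes outside it. Each end of a passage has a *port*, which is a hub or the cell's left or right border on some line. A passage is *straight* if it uses no ear. By (L3), passages can be copied from any cell to any other.

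A *state* is a set of lines. A *step* from σ to σ′ is a set of disjoint passages in a cell, not all straight, which uses exactly the left borders of the lines in σ and the right borders of the lines in σ′. A *schedule* is a sequence of steps in which each step starts in the state where the previous one ends, and no hub is used twice.

Let J be a matching of B whose exposed nodes are a set Y of hubs and some nodes in cells. Let σ be the set of lines whose first border lies in J △ N, and define σ′ likewise for last borders. We call every triple (σ, σ′, Y) obtained in this way *admissible*.

**Lemma 4.** *Let (σ, σ′, Y) be admissible and let K ≥ 2. Suppose that a schedule with j steps leads from σ to σ′ and uses exactly the hubs Y. If the ladder has at least jK cells, then G has j node-disjoint subgraphs, each with at least K perfect matchings, whose union is conformal. In particular, j ≤ r.*

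**Proof.** Assign consecutive blocks of K cells to the steps. Place each step in any one cell of its block, and carry the current state across all other cells by straight passages. Add the edges of (J △ N) ∩ E(B) that have no end in a cell.

Every node now meets either no chosen edge, or its N-edge and one other chosen edge. So the chosen edges form M △ N for a perfect matching M.

Let M₀ be the matching obtained when every step occupies the first cell of its block. Moving step i within its block gives K distinct perfect matchings, since different cells have different ears. They differ from M₀ only on the nodes of block i and the hubs of step i. These node sets are disjoint for different i. Take as the i-th subgraph the union of the corresponding symmetric differences with M₀. □

It remains to construct long schedules. A *move* is a passage whose ports are not the two borders of one line.

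**Lemma 5.** *Let R be a passage with ports π and π′ that meets a line ℓ holding neither port. Then there are two moves, each with fewer ears than R, one joining π to a border of ℓ and the other joining π′ to the opposite border.*

**Proof.** The passage meets ℓ in disjoint subpaths, each beginning and ending with an N-edge. Starting from either port, follow R to the first such subpath and then continue along ℓ. Thus each port reaches some border.

Next, the leftmost subpath is traversed leftwards from one of the two ports. From that port we can follow R to this subpath and continue to the left border without meeting R again. The same holds on the right. Thus each border is reached from some port.

A bipartite graph with two vertices on each side and no isolated vertex has a perfect matching, which gives the two moves. Each omits the ear by which R would have left ℓ. □

The two moves in Lemma 5 may intersect, as they will be used in different cells. In a state σ, call the left border of ℓ *enabled* if ℓ ∈ σ, and the right border *enabled* if ℓ ∉ σ. Hubs are always enabled.

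**Lemma 6.** *Let R be a move with p ears whose ports are enabled in σ. There is a nonempty schedule of at most 2^p steps from σ that uses exactly the hubs of R, and whose net effect is to switch the lines holding ports of R. Each of its steps consists of straight passages and one move that meets only the lines holding its own ports.*

**Proof.** If R meets no other line, add straight passages on the other lines of σ to get one step. Otherwise split R at another line ℓ by Lemma 5. By induction on p, first perform the move whose port on ℓ is enabled, and then the other move. This restores the state of ℓ. □

Lemma 6 extends to a set of moves with pairwise distinct ports. Call a line *shared* if both its borders are among these ports. For each shared line, draw an arc from the move whose port there is enabled in σ to the other move. Suppose this *precedence digraph* is acyclic and all ports on unshared lines are enabled. Then the moves can be performed one after another, in a topological order.

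**Lemma 7.** *If a step from σ to σ′ has at least j non-straight passages, then some schedule from σ to σ′ with the same hubs has at least j steps. Its length is bounded in terms of j and the number of ears per cell.*

**Proof.** Form the precedence digraph of the non-straight passages with respect to σ. A passage joining the two borders of one line receives a loop. Ports on unshared lines are enabled. Since each passage has two ports, every directed cycle is a whole component. Let Γ be the set of passages on directed cycles, and let Λ ⊆ σ be the set of lines holding their ports.

The other non-straight passages are moves. Performing them gives a schedule from σ to σ′ with the required hubs and at least one step for each move. If Γ is empty, we are done.

Otherwise, call the states before, between and after these moves *stations*, and call the lines holding their ports *mobile*. Every station contains Λ, while each mobile line belongs to some station but not to all. It suffices to find a nonempty schedule without hubs from some station to itself, since it can be inserted j times.

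Suppose first that Γ meets no mobile line. Each line of σ outside Λ is mobile or carries a straight passage of the given step, so Γ avoids it. Hence Γ, together with straight passages on those lines, is a step from σ to σ.

Suppose instead that a passage of Γ meets a mobile line ℓ. Split it at ℓ by Lemma 5. Its directed cycle becomes a cyclic chain of moves whose shared lines are ℓ and at least one line of Λ. Take two stations that differ on ℓ. The precedence digraphs of this chain at these stations differ by the reversal of exactly one arc, so one of them is acyclic. Performing the chain there returns to the same station. □

## 4. The number of perfect matchings

Ladders require the ears of different families to be disjoint. The next two lemmas show that this can always be arranged.

**Lemma 8.** *Let κ = t(2r+1)(t+1)^r, and let B be a union of boundedly many differences. Consider paths that lie in some difference, begin and end with an ear over B, and contain exactly κ ears. Only boundedly many such paths can be pairwise node-disjoint.*

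**Proof.** Otherwise Lemma 3 turns their ears into a ladder as long as we wish. It has no hubs, since the paths are disjoint. Let Q be the path of an interior cell a.

The part of Q between two consecutive ears starts at some z_i(a), stays in B, and avoids z_i(a−1) and z_i(a+1). So it stays on the same line, where it joins two ends of family a. Hence Q lies within cell a.

Let L be the multigraph whose vertices are the lines and whose edges are the ears of Q. Each line lies in one of the differences forming B, so L has maximum degree at most t by (B2). Thus L has at least 2κ/t vertices, and a ball of radius r contains at most (t+1)^r of them. So there are 2r+1 lines at pairwise distance greater than r in L. By (B1), three of them lie in one component B₀ of B.

Take a minimal subpath of Q meeting these three lines. It meets two of them, ℓ₁ and ℓ₃, only at its ends, and the third, ℓ₂, in between. Extend its ends along ℓ₁ and ℓ₃, starting with N-edges, to obtain a move R. Split R at ℓ₂ into moves R′ and R″ by Lemma 5.

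On each of the three lines choose two adjacent nodes lying in cells. Associate the node whose N-edge points left with the left border, and the other with the right border. The ports of R, R′ and R″ then give pairs {x₁,x₃}, {x₁,y} and {y′,x₃}, where yy′ is an edge of B₀. Since y ≁ y′, (R3) shows that deleting one of these pairs from B₀ leaves a graph with a perfect matching. Extend that matching by N on the other components of B, and call the result J.

On a line with one exposed node, J △ N contains precisely the edges on the side to which that node's N-edge points. On the other lines it contains all edges or none. So J gives an admissible triple (σ, σ′, ∅) in which the ports of the corresponding move are enabled in σ, and σ′ differs from σ exactly on the two lines of these ports.

Apply Lemma 6 to this move. Each resulting step switches two lines adjacent in L, while the net effect switches two lines at distance greater than r. Hence there are more than r steps, contradicting Lemma 4. □

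**Lemma 9.** *Every sufficiently long sequence of differences has a subsequence D₁, …, D_q of any prescribed length such that*

$$E(D_b)\cap E(D_c)\subseteq E(D_a)\cup E(D_d)\qquad\text{whenever } a<b<c<d. \tag{1}$$

**Proof.** Let s be a large constant, specified below. By (B2) and Ramsey's theorem we may assume that, for each j ≤ s, all subsequences of length j have the same set W_j of patterns and their unions have the same value β_j of β.

We first show that

$$\beta_j-\beta_{j-1}\le 2t+(t+r)\kappa \qquad (4\le j\le s). \tag{2}$$

Let B be the union of the first j−3 members. Each later member D_b has boundedly many subpaths of the kind described in Lemma 8. Number them.

Suppose that, for all later indices a < b < c, one of these subpaths of D_b avoids the nodes of D_a ∪ D_c. Colour each triple by the number of such a subpath. Ramsey's theorem then yields many disjoint subpaths, contradicting Lemma 8. So for some triple a < b < c no such subpath exists.

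The graph D_b − V(D_a ∪ D_c) has at most t path components, by (B2), and at most r cycle components. Each contains fewer than κ ears over B. Any ear of D_b over B ∪ D_a ∪ D_c that is not among these has an end on D_a ∪ D_c, and there are at most 2t such ears. This proves (2).

By (2) and (B3), |W_j| ≤ γj for all j ≤ s, where γ depends only on r. Choose s₀ with γs₀ < 2^{s₀}. A word with more than s₀ runs of ones contains every binary word of length s₀ as a subsequence. By homogeneity, no such word lies in W_s.

Suppose that 0110 ∈ W₄. For all 1 < b < c < s, some word of W_s reads 0110 at the positions b−1, b, c, c+1. That word has a run of ones starting at b and a run of ones ending at c, so it serves at most s₀² pairs. Hence

$$\binom{s-2}{2}\le s_0^2\,\gamma s,$$

which is false for large s. Thus 0110 ∉ W₄, which is (1). □

**Lemma 10.** *There is a set X ⊆ N of bounded size that meets every alternating cycle.*

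**Proof.** Among sufficiently many alternating cycles, some three share an edge. Otherwise Lemma 9, with q = r+3, gives r+1 pairwise edge-disjoint ones. These are node-disjoint, because a common node forces a common N-edge. This contradicts ρ(G) ≤ r.

By (B2) and (B3), any q alternating cycles have O(q²) patterns. The same bound holds for the union, over disjoint ground sets, of these set systems for all pairs (G,N) with ρ(G) ≤ r. So (R4) gives a set of edges meeting all alternating cycles, of size bounded in terms of r alone. Replace each of its edges by the N-edge at one of its ends. □

The exponent comes from the following counting lemma.

**Lemma 11.** *Let q ≥ 2, and let 𝓦 be a set of at least q^{h+1}μ^h directed paths from u to w in a digraph with at most μ arcs, where μ ≥ 1. Then there are vertices u = v₀, v₁, …, v_{h+1} = w and q members of 𝓦 passing through them in this order such that, for each i, their subpaths from v_i to v_{i+1} are pairwise distinct.*

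**Proof.** We use induction on h, the case h = 0 being trivial. Call a path *popular* if it is a final segment of at least q members of 𝓦. The trivial path at w is popular, and no member of 𝓦 is.

Write each member as P e S, where S is its longest popular final segment and e is an arc. Given e and S, there are fewer than q choices for P. If fewer than q^h μ^{h−1} popular paths started at each vertex, we would get |𝓦| < q^{h+1}μ^h.

So at least that many popular paths start at some vertex v₁. Apply induction to them. Each of the q selected paths has at least q possible initial segments, so distinct ones can be chosen greedily. □

**Theorem 1.** *For all integers h ≥ 0 and K ≥ 2 there is a constant C(h,K) with the following property. Every graph with m edges and more than C(h,K)m^h perfect matchings has h+1 node-disjoint subgraphs, each with at least K perfect matchings, whose union is conformal.*

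**Proof.** Put r = (h+1)K. If ρ(G) > r, divide r cycles of a symmetric difference into h+1 groups of K cycles, and we are done. So assume ρ(G) ≤ r. Fix N, and take X from Lemma 10.

For M ≠ N, deleting the edges of X from M △ N leaves at most |X| paths. Direct and order them by a fixed ordering of the nodes. The list of their ends is the *type* of M. There are boundedly many types, and we keep a most frequent one.

Encode each matching of this type by listing its edges outside N along these paths. Such a list is a directed path in the following digraph. The vertex (i,v) means that the next edge belongs to the i-th path and starts at v. Each edge vw ∉ N gives an arc from (i,v) to (i,w′), where ww′ ∈ N. If w is the last node of the i-th path, the arc goes instead to the start of the next path, or to a final vertex. There are at most 2|X|m arcs.

If C(h,K) is large enough, Lemma 11 applies with q as large as we need. Let D₁, …, D_q be the differences it selects. Let X′ consist of the edges of X used by this type, together with the N-edge at v for each selected intermediate vertex (i,v).

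Every D_a contains X′. Deleting X′ splits D_a into boundedly many paths whose ends do not depend on a. Any two of the differences disagree on at least h+1 of these paths. Colour each pair by the set of paths on which it disagrees. By Ramsey's theorem we may assume that there are h+1 fixed pairs of ends for which the paths P_{a,0}, …, P_{a,h} satisfy P_{a,i} ≠ P_{b,i} for all a ≠ b and all i.

Apply Lemma 9, and let B be the union of the first and last differences of the resulting subsequence. By (1), the ears over B of distinct remaining differences share no edge. They share no inner node either, since they would then share its N-edge. Each difference has at most t ears.

The base B contains only boundedly many paths with given ends. After discarding boundedly many indices, every P_{a,i} therefore contains an ear. By Lemma 3, we may assume that the ears form a long ladder whose lines avoid the ends of X′.

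Fix a cell a. Every cycle of D_a contains an edge of X′, and no such edge is an edge of the cell. Hence the edges of D_a in the cell form disjoint passages. The paths P_{a,i} are different components of D_a − X′, so at least h+1 of these passages are not straight. They form a step from some σ to some σ′, with a hub set Y.

The difference D_a has no ear ends on the lines outside cell a. So the matching (D_a △ N) ∩ E(B) shows that (σ, σ′, Y) is admissible. Lemma 7 gives a schedule of bounded length with at least h+1 steps. Lemma 4 now gives at least h+1 subgraphs, and any h+1 of them are as required. □

**Corollary 1.** *For each fixed r, a graph with m edges and ρ(G) ≤ r has O(m^r) perfect matchings. The exponent r is best possible, even for bipartite graphs.*

**Proof.** Apply Theorem 1 with h = r and K = 2. The r+1 subgraphs would give two perfect matchings differing in at least r+1 cycles.

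For the lower bound, join two nodes by k internally disjoint paths of length 3. This bipartite graph has k perfect matchings, any two of which differ in one cycle. The disjoint union of r ≥ 1 copies has ρ ≤ r and (m/3r)^r perfect matchings. □

## 5. Polynomially solvable cases and growth rates

**Corollary 2.** *For each fixed r, the MCPMPC and the QMCPMP on graphs with ρ(G) ≤ r are solvable in O(m^{r+3}) arithmetic operations, for arbitrary costs and conflict sets.*

**Proof.** Branch on the edges one at a time, discarding any branch that cannot be completed to a perfect matching. This lists all perfect matchings using O(m) matching tests for each, and a test takes O(m²) time. Checking the conflicts and evaluating the cost of a matching also takes O(m²) operations. Now apply Corollary 1. □

Call a nonempty class of simple graphs with perfect matchings *closed* if it is preserved by two operations: taking a conformal subgraph, and replacing a path of length 3 whose inner nodes have degree 2 by an edge, provided the result is simple. Every class closed under matching minors has this property. Let Φ_𝒢(m) be the largest value of Φ(G) over members of 𝒢 with at most m edges.

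**Theorem 2.** *For every closed class 𝒢, exactly one of the following holds.*

1. *𝒢 contains all disjoint unions of 4-cycles. Then Φ_𝒢(m) ≥ 2^{⌊m/4⌋} for m ≥ 4, and the MCPMPC on 𝒢 is NP-hard.*
2. *Φ_𝒢(m) = Θ(m^h) for some integer h ≥ 0. Then the MCPMPC and the QMCPMP on 𝒢 are solvable in O(m^{h+3}) arithmetic operations.*

**Proof.** If ρ is unbounded on 𝒢, shortening the cycles of symmetric differences gives all disjoint unions of 4-cycles. Hardness is then Theorem 1 of [3].

Suppose that ρ is bounded on 𝒢. Let h be the largest integer such that, for every K, some member of 𝒢 has h disjoint subgraphs, each with at least K perfect matchings, whose union is conformal. Theorem 1 gives Φ_𝒢(m) = O(m^h), and the running time follows as in Corollary 2.

For the lower bound we may assume h ≥ 1. We use the two-ear theorem [1, Section 5.4]: a matching covered graph can be built from a single edge through conformal matching covered subgraphs, adding one or two odd paths at each stage. Each stage adds at least one perfect matching and raises the cyclomatic number by at most 2.

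Fix j, and take the h subgraphs with K > 4^j. Delete the edges that lie in none of their perfect matchings. Each subgraph then has cyclomatic number greater than 2j, so we can carry out j stages in total on its components. This gives a conformal subgraph with at least j+1 perfect matchings and cyclomatic number at most 2j.

Discard the components that are single edges. Shorten the cycle components, and the maximal paths with inner nodes of degree 2, to length at most 4. At most 24j edges remain in each of the h subgraphs. Thus Φ_𝒢(24hj) ≥ (j+1)^h for every j. □

## 6. Concluding remarks

We have shown that a graph in which perfect matchings differ in at most r cycles has, up to a factor depending on r, no more perfect matchings than the best disjoint union of r parts. The product structure behind the reduction in [3] therefore determines the degree of polynomial growth in every closed class.

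The constants arise from repeated use of Ramsey's theorem, so the bounds are informative only for fixed r. We do not know whether Φ(G) ≤ m^{cρ(G)} holds with an absolute constant c. Determining the best constant in the linear bound for PM-compact graphs is another natural problem.
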